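# The Price of Domain Shift in Linear Attention: A Sharp State–Cache Law for Hybrid Transformers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pretrained softmax transformers are often converted into models that keep a recurrent state of fixed size, together with a small cache of tokens. The features of such a model are fixed in advance, while the token distribution changes from one prompt to the next. In this paper, we determine the optimal dimension-independent accuracy of conversion under a two-staged sampling process. Contexts are sub-Gaussian with bounded leading coordinates, and the query–key singular values decay like $l^{-\alpha}$ with $\alpha>1/2$. We obtain the minimax error on long prompts, up to subpolynomial factors, for state size $m$ and every cache size $w\le m$. A state alone has error $m^{-\min\{\alpha-1/4,\,2\alpha-1\}}$, whereas a hybrid with $w=m$ has error $m^{-\alpha}$. An explicit conversion attains these rates at every fixed depth without training. The lower bound holds for every finite-precision recurrent architecture and every eviction rule. The gap is caused by domain shift: if the contexts have bounded Rényi divergence of any order above one from a Gaussian, then linear attention alone attains $m^{-\alpha}$.

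## 1. Introduction

Transformers [1] adapt to a prompt by letting each token attend to the earlier ones. When the prompt is regarded as a sample from an unknown distribution, an attention head maps that distribution to a response function. Liu and Zhou [2] developed this view of in-context learning through the two-staged sampling process of domain generalization [3]. First a context distribution is drawn, and then the tokens are drawn from it.

Softmax attention, however, must store the whole prompt. Linear attention [4, 5] stores only the running averages of $m$ features, and hybrid models [6, 7] add a cache of $w$ tokens. Liu and Zhou observed that the query–key matrices of a pretrained model have rapidly decaying singular values. For a class of targets built on a Gaussian kernel, they proved upper bounds in which this decay offsets the shift between contexts. They left two directions open: a tunable algorithm for converting softmax models, and a theory of hybrids. Both lead to one quantitative question. *Given the query–key spectrum, how accurately can $m$ features and $w$ cached tokens reproduce softmax attention across domains?*

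In this work, we answer this question for singular values of order $l^{-\alpha}$, $\alpha>1/2$. Put $\bar w=w+1$. Up to subpolynomial factors, the optimal error is

$$\mathcal R(m,w)=\sup_{k\ge\sqrt m}\Big(\frac{k^{3-4\alpha}}{m+k\bar w}\Big)^{1/2}.\tag{1}$$

Explicitly,

$$\mathcal R(m,w)\asymp\begin{cases}m^{1/2-\alpha}\,\bar w^{-1/2},&\bar w\ge\sqrt m,\\ m^{1/4-\alpha},&\bar w\le\sqrt m,\ \alpha\ge3/4,\\ m^{1-2\alpha}\,\bar w^{\,2\alpha-3/2},&\bar w\le\sqrt m,\ \alpha\le3/4.\end{cases}\tag{2}$$

We make four contributions.

- We construct a conversion that attains (1) for causal softmax transformers of any fixed depth. It uses only the weights, and needs neither data nor the value of $\alpha$.
- We prove a matching lower bound for arbitrary states, readouts and eviction rules, even when they are tuned to the distribution of contexts. For $\alpha\ge3/4$, a cache does not improve the rate until it holds $\sqrt m$ tokens. Beyond that point, the gains from the state and the cache multiply.
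- We identify the price of domain shift. Under a likelihood ratio condition weaker than that of [2], linear attention has exponent $\alpha$ for every Rényi order. Under sub-Gaussian shift it loses exactly $\max\{1/4,1-\alpha\}$ in the exponent, and a cache of $m$ tokens recovers the whole loss.
- We show that the advantage over linear readouts persists when every stored number is counted. In low dimension, the hybrid is nearly optimal among all memories of the same total size.

Section 2 defines the models and the conversion. Section 3 states the results and sketches the proofs. Section 4 discusses earlier work, and Appendix A gives the complete proofs.

## 2. Hybrid Transformers and Formulations for In-Context Learning

### 2.1 Softmax and Hybrid Transformers

We write $|\cdot|$ for the Euclidean norm, and fix constants $\alpha>1/2$ and $\Lambda\ge2$. A *head* consists of a query–key matrix $W\in\mathbb R^{d\times d}$ and a value map $v$ from $\mathbb R^d$ to the unit ball of $\mathbb R^{d_v}$. It is *scalar* if $d_v=1$. Set
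$$\bar v_j=(v(z_j),1),\qquad \Pi(a,Z)=\frac{a}{\max\{|a|,Z\}},$$
with $0/0=0$. On a prompt $z_1,\dots,z_n\in\mathbb R^d$, causal softmax attention outputs $A_1=0$ and

$$A_i=\frac{\sum_{j<i}e^{z_i^\top Wz_j}v(z_j)}{\sum_{j<i}e^{z_i^\top Wz_j}}=\Pi(\Sigma_i),\qquad \Sigma_i=\frac1{i-1}\sum_{j<i}e^{z_i^\top Wz_j}\bar v_j.\tag{3}$$

**Definition 1.** A *softmax transformer* with $L$ layers and $H$ heads per layer computes $z_i^0=z_i$ and
$$z_i^{\ell}=F^\ell\big(z_i^{\ell-1},A_i^{\ell,1},\dots,A_i^{\ell,H}\big),$$
where the heads of layer $\ell$ act on $(z_j^{\ell-1})_j$. The maps $F^\ell$ and the value maps are $\Lambda$-Lipschitz, and $|F^\ell(z,\cdot)-z|\le\Lambda$.

**Definition 2.** A *hybrid head* has feature maps $\varphi,\psi:\mathbb R^d\to\mathbb R^m$, a residual kernel $K_{\rm res}$ and a cache size $w$. It outputs $\hat A_1=0$ and $\hat A_i=\Pi(\hat\Sigma_i)$, where

$$\hat\Sigma_i=\Big[\frac1{i-1}\sum_{j<i}\bar v_j\psi(z_j)^\top\Big]\varphi(z_i)+\frac1w\sum_{c=1}^wK_{\rm res}(z_i,z_{J_{i,c}})\,\bar v_{J_{i,c}}.\tag{4}$$

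The positions $J_{i,1},\dots,J_{i,w}$ are independent and uniform on $\{1,\dots,i-1\}$. For $w=0$ the last term is omitted, and (4) is linear attention.

The matrix in brackets is the recurrent state. The cache is also maintained online: after step $i$, each slot is overwritten by token $i$ with probability $1/i$.

### 2.2 Two-Staged Sampling Framework with Bounded Memory

Let $\mathcal P$ be a probability measure on the distributions on $\mathbb R^d$. In the first stage, a context $\rho$ is drawn from $\mathcal P$. In the second stage, $z_1,\dots,z_n$ are drawn independently from $\rho$. Our lower bounds apply to the following class.

**Definition 3.** An *$(m,w)$-predictor* for a scalar head consists of an encoder and a decoder. The encoder reads $z_1,\dots,z_{n-1}$, writes $m$ bits, and selects $w$ of these tokens. The decoder receives the bits, the selected tokens at full precision, their positions, and $z_n$. It outputs an estimate of $A_n$. Both maps are arbitrary measurable maps. They may share randomness, and may depend on the head and on $\mathcal P$.

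This covers gated linear attention, state-space models and test-time training of any depth, provided that the total state has $m$ bits.

### 2.3 Graded Feature Space for the Softmax Kernel

Fix a singular value decomposition $W=\sum_ls_lp_lq_l^\top$ with $s_1\ge s_2\ge\dots>0$. A token $z$ has query $x=(\sqrt{s_l}\langle p_l,z\rangle)_l$ and key $y=(\sqrt{s_l}\langle q_l,z\rangle)_l$, so that $z_i^\top Wz_j=\langle x_i,y_j\rangle$. For $b\ge1$, let $x^{(b)}$ be the block of coordinates $2^{b-1}\le l<2^b$.

For a finitely supported sequence $\nu=(\nu_b)_{b\ge1}$ of nonnegative integers, put $|\nu|=\sum_bb\nu_b$ and $\deg\nu=\sum_b\nu_b$. Define

$$\Phi_\nu(x)=\bigotimes_b\frac{(x^{(b)})^{\otimes\nu_b}}{\sqrt{\nu_b!}},\qquad K_\nu(x,y)=\langle\Phi_\nu(x),\Phi_\nu(y)\rangle.\tag{5}$$

Then $e^{\langle x,y\rangle}=\sum_\nu K_\nu(x,y)$, and $\Phi_\nu$ has at most $2^{|\nu|}$ coordinates. For every $\varepsilon>0$,

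$$N(T):=\#\{\nu:2^{|\nu|}\le T\}\le T^\varepsilon\prod_{b\ge1}(1-2^{-\varepsilon b})^{-1}=C_\varepsilon T^\varepsilon.\tag{6}$$

**Definition 4.** Let $D$ be the largest integer with $DN(D^2)\le m$, and let $M=\max\{D,(D/\bar w)^2\}$. The *$(m,w)$-conversion* of a head is the hybrid head with $\varphi(z)=\phi(x)$ and $\psi(z)=\phi(y)$, built from three parts.

1. *Exact features.* If $2^{|\nu|}\le D$, then $\phi$ contains all coordinates of $\Phi_\nu$.
2. *Random features.* If $D<2^{|\nu|}\le M$, then $\phi$ contains $D^{-1/2}\langle G_{\nu,r},\Phi_\nu\rangle$ for $1\le r\le D$. The $G_{\nu,r}$ are independent, and each is a tensor product of $\deg\nu$ independent standard Gaussian vectors.
3. *Cache.* The residual kernel is $K_{\rm res}=e^{\langle x,y\rangle}-\sum_{2^{|\nu|}\le M}K_\nu(x,y)$.

A transformer is converted head by head, with independent randomness. We denote the resulting hidden states by $\hat z_i^\ell$.

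**Remark.** Since $M\le D^2$, there are at most $m$ features. Each is a product of linear forms, and $K_{\rm res}$ is a function of the block inner products. Given $x$ and $y$, one step therefore costs $(m+w)(d+d_v)m^{o(1)}$ operations.

## 3. Main Results

The assumptions below concern the input tokens and every head of the network.

**Assumption 1.** The singular values satisfy $s_l\le\Lambda l^{-\alpha}$.

**Assumption 2.** The quantity $\Xi(\rho)=\sup_{t\in\mathbb R^d}e^{-\Lambda|t|^2}\int e^{\langle t,z\rangle}d\rho(z)$ satisfies $\int\Xi\,d\mathcal P\le\Lambda$.

**Assumption 3.** Almost surely, $\sum_{l\le J}\langle p_l,z\rangle^2\le\Lambda J$ and $\sum_{l\le J}\langle q_l,z\rangle^2\le\Lambda J$ for all $J\ge1$.

**Remark.** Let $\rho_\kappa=N(0,\kappa^2I)$, $\gamma>1$ and $\gamma'=\gamma/(\gamma-1)$. Hölder's inequality gives
$$\int e^{\langle t,z\rangle}d\rho\le\Big\|\frac{d\rho}{d\rho_\kappa}\Big\|_{L^\gamma(\rho_\kappa)}e^{\gamma'\kappa^2|t|^2/2}.$$
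So the likelihood ratio assumption of [2] implies Assumption 2. The latter also allows discrete contexts, and contexts whose covariances differ in all directions.

Assumption 3 permits $|z|\asymp\sqrt d$, but requires the leading singular coordinates to be bounded on average. Gaussian tokens satisfy it only after truncation. Under these assumptions the logits are $O(\sqrt{\log n})$ with high probability, so our results concern heads that aggregate over many tokens.

### 3.1 Approximation of Deep Softmax Transformers

**Theorem 1.** *Let Assumptions 1–3 hold, and let $\delta>0$. There is a constant $C=C(\alpha,\Lambda,L,H,\delta)$ such that, for all $n>m\ge1$ and $w\ge0$, with probability at least $1-n^{-1/\delta}$ the $(m,w)$-conversion satisfies*
$$|\hat z_i^L-z_i^L|\le Cn^\delta\Big(\mathcal R(m,w)+\frac mi\Big)\qquad\text{for all }i\le n.$$
*For a single head applied to the prompt, with the same probability, $|\hat A_i-A_i|\le Cn^\delta\mathcal R(m,w)$ for all $m<i\le n$.*

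**Remark.** The constant does not depend on $d$ or $d_v$, and the exponent does not deteriorate with depth. The term $m/i$ accounts for errors at the first $m$ positions, which later layers average over.

### 3.2 Minimax Analysis of the State and the Cache

**Theorem 2.** *There are $n_0$ and $C$, depending only on $\alpha$, with the following property. Let $n\ge n_0$, $1\le m\le n^{1/(2\alpha+1)}$ and $0\le w\le m$. Then there are a scalar head and a measure $\mathcal P$, satisfying Assumptions 1–3, for which every $(m,w)$-predictor has error at least $(\log n)^{-C}\mathcal R(m,w)$ with probability at least $1/3$.*

For a scalar head and a measure $\mathcal P$, consider the smallest root mean square error of an $(m,w)$-predictor. Let $\mathcal E_n(m,w)$ be its supremum over all dimensions, heads and measures that satisfy Assumptions 1–3.

**Corollary (state–cache law).** *Uniformly over $1\le m\le n^{1/(2\alpha+1)}$ and $0\le w\le m$,*
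$$\mathcal E_n(m,w)=n^{o(1)}\,\mathcal R(m,w).$$
*In particular, if $n$ is a fixed power of $m$ in this range, then*
$$\mathcal E_n(m,0)=m^{-\min\{\alpha-1/4,\ 2\alpha-1\}+o(1)},\qquad \mathcal E_n(m,m)=m^{-\alpha+o(1)}.$$

**Remark.** The lower bound lets the predictor know $\mathcal P$, while the conversion does not use it. Training the features, or evicting tokens adaptively, therefore cannot improve the worst-case exponent.

A randomly sampled cache used alone cannot beat $w^{-1/2}$, since for $W=0$ it must estimate a mean. Hence the hybrid is polynomially better than both of its components.

The threshold $1/2$ is also sharp. Letting $\alpha\downarrow1/2$ in Theorem 2 shows that, under slower decay, the state gives no polynomial gain over $\bar w^{-1/2}$.

### 3.3 The Roles of Domain Shift and of Dimension

The next result shows that the loss suffered by linear attention comes from the shift between contexts.

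**Theorem 3.** *Let a head satisfy Assumption 1, and let $\gamma>1$, $0<\kappa\le\Lambda$, $\delta>0$ and $n>m\ge1$. There is a linear attention head with at most $m$ features such that*
$$\big(\mathbb E|\hat A_n-A_n|^2\big)^{1/2}\le C(\alpha,\Lambda,\gamma,\delta)\,n^\delta m^{-\alpha}$$
*for every $\mathcal P$ that satisfies Assumption 3 and*
$$\int\|d\rho/d\rho_\kappa\|_{L^\gamma(\rho_\kappa)}\,d\mathcal P(\rho)\le n.\tag{7}$$
*For large $n$, the instance of Theorem 2 with $w=m$ satisfies (7) for some $\kappa\le1$. Thus the exponent $\alpha$ cannot be improved under (7), even with $m$ cached tokens.*

A cached token costs $d$ numbers, so one may ask whether the hybrid wins only because it stores more. The last result uses dimensions so small that this cost is negligible.

**Theorem 4.** *Fix an integer $p\ge1$, and let $m\ge m_0(\alpha,p)$ and $n\ge m^{2\alpha+2}$. Each statement below holds for some scalar head and some $\mathcal P$ that satisfy Assumptions 1–3 in dimension $d\le Cm^{1/p}$. The constants $c,C>0$ depend only on $\alpha$ and $p$.*

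*(a) Every estimate of the form $\sum_{q=1}^m\varphi_q(z_n)\,S_q(z_1,\dots,z_{n-1})$, with arbitrary real functions $\varphi_q$ and $S_q$, has root mean square error at least $cm^{1/4-\alpha}$.*

*(b) Every $(m,0)$-predictor has root mean square error at least $cm^{-\alpha-1/(2p)}$.*

**Remark.** On these instances, Theorem 1 gives a hybrid that stores $m$ numbers *in total* and has error $n^{o(1)}m^{-\alpha(1-1/p)}$. Take $p$ large and $n$ polynomial in $m$. By (a), this hybrid beats every normalization-free linear attention by almost $m^{1/4}$, even if the latter has infinite precision. By (b), its exponent is nearly optimal among all memories of that size.

### 3.4 Proof Sketch

The upper bounds rest on the identity

$$\sum_\nu c^{\deg\nu}2^{\beta|\nu|}|K_\nu(x,y)|=\exp\Big(c\sum_b2^{\beta b}\big|\langle x^{(b)},y^{(b)}\rangle\big|\Big),\qquad c>0,\ \beta\in\mathbb R,\tag{8}$$

which follows by expanding the exponential. Consider a term with $2^{|\nu|}=k^2$. By (8), it has size $k^{1-2\alpha}$ between distinct tokens, and size $k^{2-2\alpha}$ on the diagonal. Sampling it from the cache gives squared error $k^{2-4\alpha}/\bar w$.

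For random features, the squared error is $1/m$ times the product of two squared norms. The query feature contributes the diagonal size. The *averaged* key feature contributes only the off-diagonal size. This gives $k^{3-4\alpha}/m$. Choosing the better method for each $k\ge\sqrt m$ yields (1).

For the lower bound, a context hides a random $k\times k$ matrix $U$ in the correlations between two halves of the key. On a query $(a,b)$, attention then evaluates an odd increasing function of $b^\top Ua$. The memory holds at most about $m+k\bar w$ nats about $U$, and a fraction $1/k$ of them concerns the random direction $a$. We correlate $b$ with $\pm Ua$ just weakly enough that the memory cannot detect the sign. Softmax attention does detect it, with an output of order $\mathcal R(m,w)$.

## 4. Related Works and Discussions

### 4.1 In-Context Learning and Domain Shift

The sampling model and the role of query–key decay are taken from Liu and Zhou [2]. Their feature truncation error is $m^{-\xi(\gamma-1)/\gamma}$ for $\xi<\theta$, where their $\theta$ corresponds to our $\alpha/2$. This exponent vanishes as $\gamma\downarrow1$. Their targets are variation normed functions of a Gaussian kernel embedding, so the two sets of theorems are not formally comparable. For softmax attention itself, Theorems 2 and 3 show that the Rényi order has no effect on the exponent. A loss appears once the likelihood ratio condition is dropped.

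Nishikawa, Higuchi and Suzuki [8] choose feature dimensions from the degrees of freedom of the kernel under one fixed token distribution. Explicit formulas for attention on Gaussian mixtures, like the one in our lower bound, appear in [9].

### 4.2 Memory Bounds for Attention

Two works are closest to ours. Chen et al. [10] combine low-degree moments with a coreset for the Taylor remainder. They prove nearly tight bounds on the total space of one head, for keys in a ball of polylogarithmic dimension. Haverbeck et al. [11] characterize the minimax risk of reweighted caches through a context-dependent covariance operator. When the query distribution is known, their squared error is a spectral tail divided by the cache size, which has the same form as the first line of (2).

Our law treats the state and the cache as separate resources, in unrestricted dimension. To our knowledge, the exponents $\alpha-1/4$ and $2\alpha-1$, the transition at $w=\sqrt m$, and their attainment at every fixed depth are new. Expressivity separations for hybrids on specific discrete tasks are proved in [12, 13].

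Our hard instance is a noisy relative of the vector-in-subspace problem [14]. Strong data processing was applied to the communication cost of detecting correlations in [15].

### 4.3 Hybrid Conversion of Softmax LLMs

The ingredients of Definition 4 have precedents. The grading is a hyperbolic cross [16], and the random product features are of the type introduced by Kar and Karnick [17]. Correcting a low-rank approximation with exact kernel evaluations appears in [10, 18, 19].

The analysis suggests a design rule. In windowed hybrids such as [7], a cached token contributes only its own attention term. In (4), it stands for $(i-1)/w$ tokens and corrects the bias of the linear branch over the entire prefix. This weighting is what makes the two gains multiply.

### 4.4 Conclusion

We have determined how a recurrent state and a token cache trade off in the conversion of softmax attention under domain shift. The law is sharp up to subpolynomial factors. It is a dimension-independent statement, and the instances in Theorem 2 have dimension between $\sqrt m$ and $m$ up to logarithms. Heads that retrieve single tokens, residual updates whose norm grows with $d$, and positional encodings are outside our assumptions. The conversion has not been tested on pretrained models.

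## Appendix A. Proof Details

Constants $C$ may change between lines. They never depend on $d,d_v,n,m,w$. The constant implicit in $O(\varepsilon)$ depends only on $\alpha$ and $L$. We use three standard facts, which hold in every Euclidean dimension.

- **(F1)** A vector-valued polynomial $P$ of degree at most $g$ in Gaussian variables satisfies $\|P\|_{L^p}\le(p-1)^{g/2}\|P\|_{L^2}$ for $p\ge2$. See [20, Chapter 5]. The vector case follows from the scalar case by Minkowski's inequality.
- **(F2)** For i.i.d. random vectors and $p\ge2$, we have $\|D^{-1}\sum_{r\le D}(X_r-\mathbb EX_r)\|_{L^p}\le C_pD^{-1/2}\|X_1\|_{L^p}$. This is the Marcinkiewicz–Zygmund inequality.
- **(F3)** Let $X$ and $\xi$ be standard Gaussian vectors, with $\xi$ independent of $(X,Y)$. Then $I(Y;\beta X+\xi)\le\frac{\beta^2}{1+\beta^2}I(Y;X)$. This is the decay of relative entropy along the Ornstein–Uhlenbeck semigroup [21, Chapter 5], applied to the law of $X$ given $Y$.

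We also need two elementary inequalities. If $\Sigma=(a,Z)$ with $|a|\le Z$ and $Z>0$, then for every $\hat\Sigma=(\hat a,\hat Z)$,

$$|\Pi(\hat\Sigma)-\Pi(\Sigma)|\le2|\hat\Sigma-\Sigma|/Z.\tag{9}$$

Indeed, $Z^*=\max\{|\hat a|,\hat Z\}$ satisfies $|Z-Z^*|\le|\hat\Sigma-\Sigma|$, and
$$Z\big(\Pi(\hat\Sigma)-\Pi(\Sigma)\big)=(Z-Z^*)\Pi(\hat\Sigma)+\hat a-a.$$
Next, the substitution $k\mapsto km/D$ in (1) gives

$$\mathcal R(D,w)\le(m/D)^{2\alpha-1}\mathcal R(m,w)\qquad\text{for }1\le D\le m.\tag{10}$$

### A.1 Theorem 1: Approximation Scheme by Hybrid Transformers

#### A.1.1 Regular Prompts

Let $P_b$ and $Q_b$ be the orthogonal projections onto the spans of the $p_l$ and of the $q_l$ in block $b$. Call $(z_i)_{i\le n}$ *$\Gamma$-regular* for the head if, for all $b\ge1$ and $i\ne j$,
$$|P_bz_i|^2+|Q_bz_i|^2\le\Gamma2^b,\qquad |\langle x_i^{(b)},y_j^{(b)}\rangle|+|\langle y_i^{(b)},y_j^{(b)}\rangle|\le\Gamma\sqrt{b\log n}\;2^{b(1/2-\alpha)}.$$

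**Lemma 1.** *Let Assumption 1 hold.*

*(a) Suppose that Assumption 3 holds and $\int\Xi\,d\mathcal P\le\Lambda n$. For every $a>0$ there is $\Gamma=\Gamma(a,\alpha,\Lambda)$ such that the prompt is $\Gamma$-regular with probability at least $1-n^{-a}$.*

*(b) If $(z_i)$ is $\Gamma$-regular and $|z_i'-z_i|\le r$ for all $i$, then $(z_i')$ is $\Gamma'$-regular, with $\Gamma'=\Gamma'(\Gamma,r,\alpha,\Lambda)$.*

*(c) A regular prompt satisfies $|Wz_i|+|W^\top z_i|\le C$, and $|z_i^\top Wz_j|\le C\sqrt{\log n}$ for $i\ne j$.*

*Proof.* Each of the two inner products has the form $z_i^\top Vz_j$. Here $V$ is $\sum s_lp_lq_l^\top$ or $\sum s_lq_lq_l^\top$, summed over block $b$, so $\|V\|\le C2^{-b\alpha}$. The first regularity condition, which follows from Assumption 3, gives
$$|Vz_i|+|V^\top z_i|\le C2^{b(1/2-\alpha)}.$$

For (a), condition on $\rho$ and $z_i$, and put $t=V^\top z_i$. Chernoff's bound gives
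$$\mathbb P\big(|\langle t,z_j\rangle|>u|t|\ \big|\ \rho,z_i\big)\le2\,\Xi(\rho)\,e^{-u^2/(4\Lambda)}.$$
Take $u=C\sqrt{b\log n}$ with $C$ large, average over $\rho$, and sum over $b,i,j$.

For (b), the inner product changes by at most $r|Vz_j|+r|V^\top z_i|+r^2\|V\|\le C2^{b(1/2-\alpha)}$. The first condition is preserved by the triangle inequality.

For (c), sum the bounds over $b$ and use $\alpha>1/2$. ∎

Fix $0<\varepsilon<\min\{1,\alpha-1/2\}$. A regular prompt also satisfies $|x_i^{(b)}|^2+|y_i^{(b)}|^2\le C2^{b(1-\alpha)}$. Since $e^{C\sqrt{\log n}}\le C'n^\varepsilon$, identity (8) gives the following bounds for $i\ne j$ and any fixed $c\ge1$:

$$\sum_\nu2^{(\alpha-1/2-\varepsilon)|\nu|}\big(|K_\nu(x_i,y_j)|+|K_\nu(y_i,y_j)|\big)\le Cn^\varepsilon,\tag{11}$$

$$\sum_\nu c^{\deg\nu}2^{(\alpha-1-\varepsilon)|\nu|}\big(K_\nu(x_i,x_i)+K_\nu(y_i,y_i)\big)\le C.\tag{12}$$

#### A.1.2 Conversion of One Head

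**Lemma 2.** *Fix a regular prompt and $a>0$. With probability at least $1-n^{-a}$ over the conversion, we have $|\hat A_i-A_i|\le Cn^{O(\varepsilon)}\mathcal R(m,w)$ for all $m<i\le n$.*

*Proof.* Fix $i>m$ and $p\ge2$. The exact features make no error. Hence $\hat\Sigma_i-\Sigma_i=\sum_\nu E_\nu+E_{\rm cache}$, where $E_\nu$ is the error of the random features for a term with $D<2^{|\nu|}\le M$.

*Random features.* Write $2^{|\nu|}=k^2$, so that $\sqrt D<k\le D/\bar w$. Let
$$T_\nu=\frac1{i-1}\sum_{j<i}\bar v_j\Phi_\nu(y_j)^\top.$$
Then $E_\nu$ is the centered average of the $D$ independent vectors $\langle G_{\nu,r},\Phi_\nu(x_i)\rangle\,T_\nu G_{\nu,r}$, whose mean is $T_\nu\Phi_\nu(x_i)$. By (F2), the Cauchy–Schwarz inequality and (F1),
$$\|E_\nu\|_{L^p}^2\le\frac CD\,(2p)^{2\deg\nu}K_\nu(x_i,x_i)\,\|T_\nu\|_F^2.$$
By (12), $(2p)^{2\deg\nu}K_\nu(x_i,x_i)\le Ck^{2-2\alpha+2\varepsilon}$.

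Expand $\|T_\nu\|_F^2$ as a double sum. Bound the off-diagonal terms by (11) and the diagonal terms by (12). Since $k\le m\le i-1$, this gives
$$\|T_\nu\|_F^2\le Cn^\varepsilon k^{1-2\alpha+2\varepsilon}+\frac{Ck^{2-2\alpha+2\varepsilon}}{i-1}\le Cn^{\varepsilon}k^{1-2\alpha+2\varepsilon}.$$
Using $k\bar w\le D$, we obtain
$$\|E_\nu\|_{L^p}^2\le Cn^{5\varepsilon}\,\frac{k^{3-4\alpha}}D\le Cn^{5\varepsilon}\mathcal R(D,w)^2.$$

*Cache.* Now put $k=\sqrt M$, so that $k\ge\sqrt D$ and $k\bar w\ge D$. By (11), $|K_{\rm res}(z_i,z_j)|\le Cn^{3\varepsilon}k^{1-2\alpha}$ for $j<i$. Apply (F2) if $w\ge1$, and use this bound directly if $w=0$. In both cases,
$$\|E_{\rm cache}\|_{L^p}^2\le Cn^{6\varepsilon}\,\frac{k^{3-4\alpha}}{k\bar w}\le Cn^{6\varepsilon}\mathcal R(D,w)^2.$$

By (6), there are at most $Cn^{2\varepsilon}$ terms $E_\nu$, and the maximality of $D$ gives $m/D\le Cn^{2\varepsilon}$. With (10), we conclude that
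$$\|\hat\Sigma_i-\Sigma_i\|_{L^p}\le Cn^{O(\varepsilon)}\mathcal R(m,w).$$
Take $p\ge(a+1)/\varepsilon$, and apply Markov's inequality and a union bound over $i$. Finally apply (9). The last coordinate of $\Sigma_i$ is at least $e^{-C\sqrt{\log n}}$ by Lemma 1(c). ∎

#### A.1.3 Propagation through the Layers

Condition on the event that the input prompt is regular for all $LH$ heads. The hidden states of both networks lie within distance $L\Lambda$ of the input tokens, and so do their convex combinations. By Lemma 1(b), all these sequences are regular for all heads. No independence between hidden states is needed.

Put $e_i^\ell=|\hat z_i^\ell-z_i^\ell|$, and move the input of a softmax head along the segment from $z^\ell$ to $\hat z^\ell$. By Lemma 1(c), each attention weight in row $i$ is at most $Cn^\varepsilon/(i-1)$. The derivative of the logit $(i,j)$ is at most $C(e_i^\ell+e_j^\ell)$ in absolute value. The values are bounded and Lipschitz, so
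$$|A_i(\hat z^\ell)-A_i(z^\ell)|\le Cn^\varepsilon\Big(e_i^\ell+\frac1{i-1}\sum_{j<i}e_j^\ell\Big).$$

The randomness of layer $\ell+1$ is independent of $\hat z^\ell$. Lemma 2 therefore bounds $|\hat A_i(\hat z^\ell)-A_i(\hat z^\ell)|$ for $i>m$. For $i\le m$ this difference is at most $2\le2m/i$. Since $F^{\ell+1}$ is Lipschitz, for $i\ge2$ we get
$$e_i^{\ell+1}\le Cn^{O(\varepsilon)}\Big(\mathcal R(m,w)+\frac mi+e_i^\ell+\frac1{i-1}\sum_{j<i}e_j^\ell\Big).$$
Also $e_i^0=e_1^\ell=0$, and the average of $m/j$ over $j<i$ is at most $2(1+\log n)m/i$. Induction gives
$$e_i^L\le Cn^{O(\varepsilon)}\big(\mathcal R(m,w)+m/i\big).$$
The total failure probability is at most $2LHn^{-a}$. Choose $\varepsilon$ small and $a$ large. The statement for one head follows from Lemmas 1(a) and 2. ∎

### A.2 Theorem 2: Lower Bound for Arbitrary States and Caches

All limits are as $n\to\infty$, uniformly in $m$, $w$ and the predictor. We condition on the shared randomness.

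#### A.2.1 Construction of the Contexts

Replacing the denominator in (1) by $\max\{m,k\bar w\}$ changes it by a factor of at most $2$. The resulting function is a power of $k$ on each side of $m/\bar w$, and it decreases on the right. This proves (2). It also gives some $k_0\in\{\sqrt m,\max(\sqrt m,m/\bar w)\}$ with
$$\frac{k_0^{3-4\alpha}}{m+k_0\bar w}\ge\frac12\mathcal R(m,w)^2.$$
Put $B=m+k_0\min\{\bar w,k_0\}$. Then $k_0\le B\le2k_0^2$, $\bar w\le2B$ and $\bar wk_0^2\le2B^2$. Define
$$k=\lceil k_0\log n\rceil,\qquad\lambda^2=\frac{\min\{1,k_0/\bar w\}}{\log n},\qquad\mu^2=\frac{k_0}{B\sqrt{\log n}},\qquad\kappa=\frac1{\log n}.$$
Then $\lambda,\mu\to0$. Treating the cases $\bar w\le k_0$ and $\bar w>k_0$ separately, we find

$$\mu^2k\ge\tfrac12\sqrt{\log n},\qquad\bar w(\lambda^2+\mu^2)k\le6B\sqrt{\log n},\qquad\lambda^2\mu^2\ge\frac{k_0\,(\log n)^{-3/2}}{2(m+k_0\bar w)}.\tag{13}$$

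Let $G$ be a standard Gaussian $k\times k$ matrix. Put $U=G/\sqrt k$ if $\|G\|\le3\sqrt k$, and $U=0$ otherwise. By Gaussian concentration and $\mathbb E\|G\|\le2\sqrt k$, the second case has probability at most $e^{-k/2}$.

Let $a,g,\xi,\xi'\in\mathbb R^k$ and $u\in\mathbb R$ be standard Gaussian, and let $\tau$ be a uniform sign, all independent. Let $\tilde\rho_G$ be the law of
$$z=\kappa(a,b,g,h,u)\in\mathbb R^{4k+1},\qquad b=\tau\mu Ua+\xi,\qquad h=\operatorname{sgn}(u)\lambda Ug+\xi'.$$
The head has logits
$$z^\top Wz'=\eta\big(\langle a,g'\rangle+\langle b,h'\rangle\big),\qquad\eta=\kappa^2(2k)^{-\alpha}.$$
Its value is the last coordinate of $z$, clipped to $[-1,1]$. The matrix $W$ has $2k$ singular values equal to $(2k)^{-\alpha}$, with coordinate vectors as singular vectors. So Assumption 1 holds.

Given $\tau$ and $u$, the first $4k$ coordinates are centered Gaussian with covariance at most $4\kappa^2I$. Hence $\int e^{\langle t,z\rangle}d\tilde\rho_G\le e^{2\kappa^2|t|^2}$, and $\tilde\rho_G(\|z\|_\infty>1)=o(1/n)$.

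Let $\rho_G$ be $\tilde\rho_G$ conditioned on $\|z\|_\infty\le1$, and let $\mathcal P$ be the law of $\rho_G$. Assumptions 2 and 3 hold with $\Lambda=2$. The conditioning changes the law of the prompt by $o(1)$ in total variation, so we may draw the tokens from $\tilde\rho_G$ below.

Let $\omega_G=d\tilde\rho_G/d\rho_\kappa$. The likelihood ratio of $N(\theta,I)$ to $N(0,I)$ has $\gamma$-th moment $e^{\gamma(\gamma-1)|\theta|^2/2}$. Use this with $\|U\|\le3$, and use convexity to average over $\tau$. For fixed $\gamma>1$ and large $n$,

$$\int\omega_G^\gamma\,d\rho_\kappa\le(1-9\gamma^2\lambda^2)^{-k/2}(1-9\gamma^2\mu^2)^{-k/2}\le e^{9\gamma^2(\lambda^2+\mu^2)k}.\tag{14}$$

From now on, $(a,b,g,h,u)$ and $\tau$ refer to the last token $z_n$.

#### A.2.2 Softmax Attention Detects the Sign

For an earlier token $z'$, a Gaussian integral gives
$$\mathbb E\big[e^{z_n^\top Wz'}\,\big|\,G,z_n,u'\big]=\exp\Big(\frac{\eta^2}2\big(|a+\operatorname{sgn}(u')\lambda U^\top b|^2+|b|^2\big)\Big).$$
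The expected numerator of (3), divided by the expected denominator, is therefore
$$A^*=c_\kappa\tanh\big(\eta^2\lambda\,b^\top Ua\big),\qquad c_\kappa=\mathbb E\min\{\kappa|u|,1\}\ge\kappa/2.$$

We have $\tau b^\top Ua=\mu|Ua|^2+\tau\xi^\top Ua$. Here $|Ua|^2/k\to1$ in probability, and the last term has variance $O(k)$. Since $\mu^2k\to\infty$, with probability $1-o(1)$ we have
$$\tau b^\top Ua\ge\mu k/2\qquad\text{and}\qquad|a|^2+|b|^2\le4k.$$

On this event, the weights $e^{z_n^\top Wz'}$ have conditional mean at least $1$ and bounded second moment, because $\eta^2k\le1$. By Chebyshev's inequality and (9), $|A_n-A^*|\le n^{-1/2}\log n$ with probability $1-o(1)$.

Set $\Delta=c_\kappa\tanh(\eta^2\lambda\mu k/2)$. By (13) and the choice of $k_0$,
$$\Delta\ge c\,\kappa^5\lambda\mu\,k^{1-2\alpha}\ge2(\log n)^{-C}\mathcal R(m,w).$$
Since $w\le m$, we have $\mathcal R(m,w)\ge m^{-\alpha}/2\ge n^{-\alpha/(2\alpha+1)}/2$. Thus $n^{-1/2}\log n=o(\Delta)$, and

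$$\mathbb P(\tau A_n\ge\Delta/2)\to1.\tag{15}$$

#### A.2.3 A Bounded Memory Does Not Detect the Sign

Let $Y$ consist of the $m$ bits, the cached tokens, their positions, and the part $(g,h,u)$ of $z_n$. The output of the decoder is a function $T(Y,a,b)$.

We first bound $I(G;Y)$. Let $Z=(Z_1,\dots,Z_w)$ be the cached tokens. Whatever the selection rule, $Z$ is one of at most $n^w$ tuples with distinct positions. Its law given $G$ thus has density at most $n^w\prod_c\omega_G(Z_c)$ with respect to $\rho_\kappa^{\otimes w}$. Mutual information is at most the mean relative entropy with respect to any fixed law. By Jensen's inequality,
$$I(G;Z)\le w\log n+w\,\mathbb E\log\max_{j<n}\omega_G(z_j)\le w\log n+w\log\Big(n\,\mathbb E\!\int\omega_G^2\,d\rho_\kappa\Big).$$

The bits and positions have entropy at most $m+w\log n$. The triple $(g,h,u)$ is independent of $Z$ given $G$, and adds at most $\log\mathbb E\int\omega_G^2d\rho_\kappa$. By (14) and (13),

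$$I(G;Y)\le m+\bar w\big(3\log n+36(\lambda^2+\mu^2)k\big)\le CB\log n.\tag{16}$$

In the vector $b$ of the last token, replace $U$ by $G/\sqrt k$. This changes the experiment with probability $o(1)$. With $e=a/|a|$, we then have
$$b=\tau\mu\frac{|a|}{\sqrt k}\,Ge+\xi,$$
and $(a,\tau,\xi)$ is independent of $(G,Y)$.

For an orthonormal basis $e_1,\dots,e_k$, the vectors $Ge_r$ are independent. Hence $\sum_rI(Y;Ge_r)\le I(Y;G)$. Averaging over a uniformly random basis gives $\mathbb E_eI(Y;Ge)\le I(Y;G)/k$.

The length $|a|$ is independent of $e$, and $\mathbb E|a|^2=k$. For either fixed value of $\tau$, (F3) and (16) now yield
$$I(Y;b\mid a)\le\frac{\mu^2}k\,I(Y;G)\le\frac C{\sqrt{\log n}}.$$

The left side is the relative entropy of the law of $(Y,a,b)$ from the product of the laws of $Y$ and of $(a,b)$. This product does not depend on $\tau$. By Pinsker's inequality, the laws of $(Y,a,b)$ under $\tau=1$ and $\tau=-1$ are $o(1)$ apart in total variation. Therefore
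$$\mathbb P(\tau T\le0)\ge\tfrac12-o(1).$$
Together with (15), this gives $|T-A_n|\ge\Delta/2$ with probability at least $1/2-o(1)$. ∎

#### A.2.4 Proof of the Corollary

Theorem 2 gives the lower bound. For the upper bound, use the $(m',w)$-conversion with $m'=\lfloor m/(C_1\log n)\rfloor$. If $m'=0$, output zero instead. This suffices because $\mathcal R(m,w)\ge m^{-\alpha}/2$.

By (12), the feature vectors on a regular prompt have mean squared norm at most $Cn^3$. By Markov's inequality, they all have norm at most $n^4$, except with probability $O(n^{-2})$. Round the $2m'$ state entries to multiples of $n^{-6}$. They then fit in $m$ bits if $C_1$ is large, and $\hat\Sigma_n$ changes by $O(1/n)$.

By (9), the rounding changes the output by at most $n^{-1+o(1)}$. The exceptional events contribute $O(1/n)$ to the root mean square error, since the outputs are bounded. Both terms are smaller than $\mathcal R(m,w)\ge n^{-1/2}/2$. Theorem 1 and (10) complete the proof. ∎

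### A.3 Theorem 3: Linear Attention under Rényi Shift

We may assume that $m$ is large. Write $\omega=d\rho/d\rho_\kappa$. By the remark after Assumption 3, Lemma 1(a) applies with a larger $\Lambda$. Outside an event of probability $2n^{-2\alpha}$, the prompt is regular and $\|\omega\|_{L^\gamma}\le n^{1+2\alpha}$. That event contributes $O(n^{-\alpha})$ to the root mean square error.

Fix a small $\varepsilon>0$. Choose $p\ge2$ so large that $(1+2\alpha)\gamma'/p\le\varepsilon$, and let $p'=p/(p-1)$. Interpolation with $\|\omega\|_{L^1}=1$ gives
$$\|\omega\|_{L^{p'}}\le\|\omega\|_{L^\gamma}^{\gamma'/p}\le n^\varepsilon.$$

Put $D=\lfloor m^{1-\varepsilon}\rfloor$ and $D_1=D^{\alpha/(\alpha-1/2)}$. Split $x=(x',x'')$ into the blocks $b<b_0$ and $b\ge b_0$, and split $y$ likewise. Let $h_T$ be the sum of the $K_\nu$ over those $\nu$ supported on $b\ge b_0$ with $2^{|\nu|}\le T$. Thus $h_\infty=e^{\langle x'',y''\rangle}$.

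Choose the constant $b_0$ so large that two conditions hold.

1. The degree $g\le(\log_2D_1)/b_0$ of $h_{D_1}$ in each argument satisfies $(2p)^g\le n^\varepsilon$.
2. The sum $S=\sum_{b\ge b_0}2^{b(\alpha-1/2-\varepsilon)}|\langle x^{(b)},y^{(b)}\rangle|$ satisfies $\mathbb Ee^{2S}\le4$ under $\rho_\kappa\otimes\rho_\kappa$. This is possible because (F1) gives $\|S\|_{L^q}\le Cq2^{-\varepsilon b_0}$ for all $q\ge2$.

By (8), $|h_{D_1}-h_D|\le D^{1/2-\alpha+\varepsilon}e^S$. Let $f$ be the kernel given by the $D$ leading terms in the singular value decomposition of $h_{D_1}-h_D$ on $L^2(\rho_\kappa)$. Put $u=h_{D_1}-h_D-f$. The integral operator $\mathcal U$ with kernel $u$ satisfies
$$\|\mathcal U\|_{\rm HS}\le2D^{1/2-\alpha+\varepsilon},\qquad\|\mathcal U\|_{\rm op}\le2D^{-\alpha+\varepsilon}.$$
Its singular functions are polynomials of degree at most $g$. For any such polynomial $P$, Hölder's inequality and (F1) give
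$$\|P\|_{L^2(\rho)}^2\le\|\omega\|_{L^{p'}}\|P\|_{L^{2p}(\rho_\kappa)}^2\le n^{2\varepsilon}\|P\|_{L^2(\rho_\kappa)}^2.$$
So the inclusion $\mathcal J$ of these polynomials into $L^2(\rho)$ has norm at most $n^\varepsilon$. The operator with kernel $u$ on $L^2(\rho)$ is $\mathcal U_\rho=\mathcal J\mathcal U\mathcal J^*$. Both of its norms are at most $n^{2\varepsilon}$ times those of $\mathcal U$.

The vectors $x',y'$ have bounded dimension, and bounded norm by Assumption 3. The Taylor polynomial of $e^{\langle x',y'\rangle}$ of degree $\lceil\log D\rceil$ therefore has error at most $CD^{-\alpha}$. It equals $\langle\Theta(x'),\Theta(y')\rangle$ for a map $\Theta$ with $(\log D)^{O(1)}$ coordinates and $|\Theta|\le C$.

We use linear attention with the kernel
$$\hat K=\langle\Theta(x'),\Theta(y')\rangle\,(h_D+f),$$
which does not depend on $\mathcal P$. By (6), its rank is at most $(\log D)^{O(1)}(DN(D)+D)\le m$. On regular prompts, (11) bounds $h_\infty$ and $h_\infty-h_{D_1}$. This gives, for $j<n$,
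$$\big|e^{\langle x_n,y_j\rangle}-\hat K(z_n,z_j)-\langle\Theta(x_n'),\Theta(y_j')\rangle\,u(z_n,z_j)\big|\le Cn^{O(\varepsilon)}D^{-\alpha}.$$

It remains to bound the contribution of $u$. Given $\rho$, the tokens are independent, and $\bar v_j\Theta(y_j')^\top$ is bounded. Separating the mean from the variance, we get
$$\mathbb E\Big\|\frac1{n-1}\sum_{j<n}u(z_n,z_j)\,\bar v_j\Theta(y_j')^\top\Big\|_F^2\le C\Big(\|\mathcal U_\rho\|_{\rm op}^2+\frac{\|\mathcal U_\rho\|_{\rm HS}^2}{n-1}\Big)\le Cn^{O(\varepsilon)}D^{-2\alpha}.$$
Now (9) and Lemma 1(c) give the upper bound for $\varepsilon$ small.

For the last statement, take $w=m$ in Appendix A.2. Then $k_0=\sqrt m$, $B=2m$ and $(\lambda^2+\mu^2)k\le2+\sqrt{\log n}$. By (14),
$$\|d\rho_G/d\rho_\kappa\|_{L^\gamma}\le2e^{9\gamma(2+\sqrt{\log n})}\le n$$
for large $n$. Finally, $\mathcal R(m,m)\asymp m^{-\alpha}$. ∎

### A.4 Theorem 4: Lower Bounds in Low Dimension

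Both instances use tokens in $\mathbb R^r\times\mathbb R^r\times\mathbb R$. With probability $1/2$, a token is a *query token* $(a,0,0)$, with $a$ uniform on $\{\pm1\}^r$. Otherwise it is a *key token* $(0,g,u)$, with $g\in\{\pm1\}^r$ and $|u|\le1$. The logit is $s\langle a,g'\rangle$ with $s=r^{-\alpha}$, and the value is the clipped last coordinate.

In both instances $g$ is centered and $\mathbb Ee^{\langle t,g\rangle}\le e^{|t|^2}$. Assumptions 1–3 therefore hold with $\Lambda=2$. We condition on $z_n$ being a query token, and on any randomness of the predictor. Since $s^2r\le1$, (9) shows that $A_n$ is within $O(n^{-1/2})$ in root mean square of
$$A^*(a)=\frac{\mathbb E[u\,e^{s\langle a,g\rangle}]}{1+\mathbb Ee^{s\langle a,g\rangle}},$$
where the expectations are over a key token. As $n^{-1/2}\le m^{-\alpha-1}$, it suffices to prove both bounds for $A^*$.

**(a)** Let $k$ be the least integer with $k^{2p}\ge2m$, and let $r=2pk$. The context is given by independent uniform signed permutation matrices $U_1,\dots,U_p$ of order $k$. A key token has
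$$g=(g_l,\sigma_lU_lg_l)_{l\le p},\qquad u=\prod_l\sigma_l,$$
with independent uniform $g_l\in\{\pm1\}^k$ and $\sigma_l\in\{\pm1\}$.

Write the query as $(a_l,b_l)_{l\le p}$. Put $X_l=b_l^\top U_la_l$ and $\beta=\frac12\log\cosh2s\sim s^2$. Multiplying over the coordinates of $g_l$ gives
$$\mathbb E\big[e^{s\langle a_l+\sigma_lU_l^\top b_l,\,g_l\rangle}\,\big|\,\sigma_l\big]=e^{\beta k+\sigma_l\beta X_l}.$$
The numerator of $A^*$ is thus $e^{p\beta k}\prod_l\sinh(\beta X_l)$, and the denominator is $1+e^{p\beta k}\prod_l\cosh(\beta X_l)$. Since $|\beta X_l|\le\beta k\to0$, we have uniformly
$$A^*=\big(\tfrac12+o(1)\big)\,\beta^p\prod_lX_l.$$

The product $\prod_lX_l$ is a combination of $k^{2p}$ orthonormal monomials in the query. Its coefficient vector $U_1\otimes\dots\otimes U_p$ has second moment matrix $k^{-p}I$. Its mean squared norm is $k^p$, and its mean squared distance from the span of any $m$ fixed functions is at least
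$$k^{-p}(k^{2p}-m)\ge k^p/2.$$
For every prefix, the estimate lies in the span of $\varphi_1,\dots,\varphi_m$, and the query is independent of the context and the prefix. Hence the error is at least $c\beta^pk^{p/2}\asymp m^{1/4-\alpha}$.

**(b)** Let $k$ be the least integer with $k^p\ge20m$, and let $r=pk$. For $\zeta\in\{\pm1\}^{[k]^p}$, put
$$f_\zeta(g)=(2pk^{p+1})^{-1/2}\sum_{\iota\in[k]^p}\zeta_\iota\prod_{l=1}^pg_{l,\iota_l}.$$
For uniform $\zeta$, Hoeffding's inequality and a union bound give
$$\mathbb P(\|f_\zeta\|_\infty>1)\le2^{pk}\cdot2e^{-pk}\le\tfrac12.$$
The context is a uniform choice among those $\zeta$ with $\|f_\zeta\|_\infty\le1$. A key token has $g$ uniform and $u=f_\zeta(g)$. Then
$$A^*(a)=\frac{\cosh^rs}{1+\cosh^rs}\,(\tanh s)^pf_\zeta(a).$$

The decoder has at most $2^m$ possible response functions of $a$. Each determines a sign vector through its coefficients on the $k^p$ monomials above. A uniform $\zeta$ agrees with a given sign vector in more than three quarters of the places with probability at most $e^{-k^p/8}$.

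So, with probability at least $1-2^{m+1}e^{-k^p/8}\ge1/2$, every response function has at least $k^p/4$ wrong signs. By Bessel's inequality, the squared error is then at least $cs^{2p}/k\asymp m^{-2\alpha-1/p}$. ∎
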